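\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\eins}{\mathbf{1}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calR}{\mathcal{R}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title{The Price of Representative Monitoring:\\ Imbalance, Accuracy and Label Delay for Context-Adaptive Thresholds}
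\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A context-adaptive threshold is representative if its alarm probability given a context variable equals the conditional probability of a positive label. For a noisy score, even the exactly representative threshold lets the realized numbers of alarms and of positive labels drift apart by order $\sqrt n$ in $n$ decisions. We determine how far this imbalance, maximized over time and over all intervals of contexts, can be reduced when labels are revealed with delay $d$ and at most $r$ additional misclassifications are allowed in expectation. We assume i.i.d.\ data, an atomless real context, regularity of the conditional label probabilities, and that the representative threshold is not the Bayes threshold. Then the least expected imbalance has the exact order
\[
\sqrt{\frac{n\log^3 n}{r+n^{1/3}\log n}}+\sqrt{d\log(en/d)},
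\]
uniformly in $0\le r\le n$ and $1\le d\le n$. Thus $\sqrt n$ is optimal without label feedback. With immediate feedback the optimal order is $n^{1/3}\log n$ at no loss of accuracy, and $\log^{3/2}n$ if accuracy is disregarded. The lower bound holds for all sequential rules, even if they know the distribution. It is attained by an explicit threshold rule which estimates the conditional label probability and the context distribution from a learning sample of size $n$.
\end{abstract}

\section{Introduction}

Many classifiers and monitoring procedures raise an alarm when a score $U$ exceeds a threshold. If each case comes with a context $Z$, such as the amount of a loan, one may ask that the alarms are spread over the contexts in the same way as the positive labels $Y=1$. \cite{Steland2026} calls this property representative fairness. If $U$ is independent of $Z$ and has distribution function $\Psi$, it is achieved by the alignment threshold
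\[
c^*(z)=\Psi^{-1}(1-\pi(z)),\qquad \pi(z)=P(Y=1\mid Z=z).
\]
That paper estimates the threshold by sliding windows. For windows of fixed width it proves functional central limit theorems at the rate $\sqrt n$, jointly in time and in the location of the window.

Representative fairness is a statement about probabilities. An audit of a deployed rule sees counts: how many alarms have been raised so far in a window of contexts, and how many of these cases had a positive label? Let $D_n$ be the largest difference between the two counts, over all windows and all times up to $n$. Unless score and context determine the label, $D_n$ is of order $\sqrt n$ even for the true threshold $c^*$. Better estimation of $c^*$ therefore cannot reduce this order. A threshold which reacts to past labels can do so, but it has to move away from $c^*$, and this affects its accuracy. Moreover, labels such as credit defaults are often observed late.

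We determine how far the root-$n$ order can be improved. Suppose that labels arrive after $d$ steps, and that the expected number of misclassifications may exceed that of $c^*$ by at most $r$. Under the assumptions (A1)--(A4) of Section~\ref{sec:prelim}, which cover probit models with a continuous context, the least possible value of $E D_n$ has the order
\begin{equation}\label{eq:rate}
\Delta_n(r,d)=\sqrt{\frac{n\log^3 n}{r+n^{1/3}\log n}}+\sqrt{d\log(en/d)},\qquad 0\le r\le n,\quad 1\le d\le n .
\end{equation}
Three cases deserve mention. For $d=n$ no labels are seen during monitoring, and $\sqrt n$ cannot be improved. For $r=0$ and $d\le n^{2/3}\log n$ the order is $n^{1/3}\log n$. Hence a learned threshold can be as accurate as the true alignment threshold while matching the label counts polynomially better. For $r=n$ and $d=1$ one reaches $\log^{3/2}n$, which no rule can improve.

The closest earlier results belong to discrepancy theory. \cite{Dwivedi2019} obtain polylogarithmic discrepancy by online thinning with feedback on Haar coefficients, and \cite{Smirnov2025} treat two samples from an unknown law. Linear feedback is the basis of the self-balancing walk of \cite{Alweiss2021}, whose logarithmic loss was removed by \cite{Kulkarni2024}. Recently, \cite{Wei2026} showed that Tusn\'ady's problem in the plane has order $\log^{3/2}n$, and \cite{Lei2026} found matching bounds for online two-sample thinning on the line when a fixed fraction of the points may be discarded. So the exponent $3/2$ at the extreme end of \eqref{eq:rate} is familiar. In those problems, however, the algorithm knows the signed point it adds. Here the increment depends on a label which is hidden at the time of the decision and has an unknown conditional mean. Our bounds also cover every accuracy budget and every delay.

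Threshold feedback is also used in online conformal prediction \citep{Gibbs2021}. \cite{Angelopoulos2025} and \cite{Ramalingam2025} control the long-run bias and coverage on finitely many groups, and \cite{Gui2026} study the statistical cost of enforcing marginal long-run coverage on every data sequence. To our knowledge, the trade-off \eqref{eq:rate} for the continuum of windows and the critical order $n^{1/3}\log n$ are new.

Our lower bound adapts the Riesz product method of \cite{Halasz1981} and \cite{Temlyakov1995} to a controlled process. Its form reflects the small ball exponent $\epsilon^{-2}\log^3(1/\epsilon)$ of the Brownian sheet, due to \cite{Talagrand1994}. For the upper bound we take the complex Riesz product of \cite{Salem1947}, which \cite{Halasz1981} used as a test function, and use it as a feedback law. It stays within the range available to a probability, but at times it pushes in the wrong direction. The main step is to show that it pushes in the right direction on average.

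Section~\ref{sec:prelim} introduces the model and the rule. Section~\ref{sec:theory} states the lower and upper bounds, and Section~\ref{sec:appl} discusses applications. Proofs are given in Section~\ref{sec:proofs}, except for two lemmas on the learning sample, which are proved in the appendix.

\section{Preliminaries and method}\label{sec:prelim}

\subsection{Imbalance and excess misclassifications}

Let $Y\in\{0,1\}$, and let $U$ and $Z$ be real random variables. As in \cite{Steland2026}, $U$ is independent of $Z$ and has a known, continuous and strictly increasing distribution function $\Psi$. Then $V=1-\Psi(U)$ is uniform on $(0,1)$, and the event $U>\Psi^{-1}(1-p)$ is the event $V<p$. We have a learning sample $(Y_i',U_i',Z_i')$, $1\le i\le n$, and then monitor a stream $(Y_t,U_t,Z_t)$, $1\le t\le n$. All $2n$ triples are independent copies of $(Y,U,Z)$.

\begin{definition}
A rule with delay $d\in\{1,\dots,n\}$ is a sequence of alarms $\hat Y_t\in\{0,1\}$, where $\hat Y_t$ is a measurable function of the learning sample, an independent random seed, $(U_s,Z_s)_{s\le t}$ and $(Y_s)_{s\le t-d}$. Its imbalance is
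\[
D_n=\max_{t\le n}\ \sup_{A\ \mathrm{interval}}|S_t(A)|,\qquad S_t(A)=\sum_{s\le t}(\hat Y_s-Y_s)\eins_{\{Z_s\in A\}},
\]
and its excess number of misclassifications is
\[
\calR_n=\sum_{t\le n}P(\hat Y_t\ne Y_t)-nP\big(\eins_{\{U>c^*(Z)\}}\ne Y\big).
\]
We write $D_n^*(r,d)$ for the infimum of $ED_n$ over all rules with delay $d$ and $\calR_n\le r$.
\end{definition}

The infimum includes rules which depend on the law of $(Y,U,Z)$, and rules which are not of threshold type. Let $\calF_t$ be generated by the learning sample, the seed and the first $t$ triples of the stream. Put
\[
p_t(z)=P(\hat Y_t=1\mid\calF_{t-1},Z_t=z),\qquad \calE_n=E\sum_{t\le n}\int(p_t-\pi)^2\,dP_Z .
\]
Thus $\calE_n\le n$ is the cumulative squared deviation from representative fairness. We speak of a threshold rule if $\hat Y_t=\eins_{\{V_t<p_t(Z_t)\}}$. Further, let
\[
\eta(v,z)=P(Y=1\mid V=v,Z=z),\qquad \lambda(z)=1-2\eta(\pi(z),z).
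\]
We use the following assumptions, where $a\in(0,1/2)$, $K\ge1$, and $\TV$ is the total variation of a function.

\begin{itemize}
\item[(A1)] $P_Z$ has no atoms.
\item[(A2)] $a\le\pi\le1-a$ and $\TV(\pi)\le K$.
\item[(A3)] $\eta(v,z)$ is nonincreasing in $v$, $\TV(\lambda)\le K$, and for all $v$ and $z$
\[
K^{-1}|v-\pi(z)|\le|\eta(v,z)-\eta(\pi(z),z)|\le K|v-\pi(z)|.
\]
\item[(A4)] $P(\lambda(Z)\ne0)>0$.
\end{itemize}

Assumption (A3) says that the score is informative near the threshold but does not separate the labels. Together with (A2) it gives $0<\eta(v,z)<1$ for $v$ near $\pi(z)$, so that
\[
\bar\varsigma=E\Var(Y\mid U,Z)>0 .
\]
Assumption (A4) says that $c^*$ is not the Bayes threshold. It is equivalent to $\lambda_*>0$, where
\[
\lambda_*=\sup_x|\Lambda(x)|,\qquad \Lambda(x)=E\big[\lambda(Z)\eins_{\{Z\le x\}}\big].
\]

We repeatedly use Koksma's inequality: for a finite signed measure $\sigma$ and an interval $A$,
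\begin{equation}\label{eq:koksma}
\Big|\int_Af\,d\sigma\Big|\le\big(\sup|f|+\TV(f)\big)\sup_{A'\subset A\ \mathrm{interval}}|\sigma(A')| .
\end{equation}
It follows by splitting $f$ into a constant and two monotone functions and integrating over their level sets.

\begin{lemma}\label{lem:regret}
Assume (A3) and put $\calL_n=E\sum_{t\le n}\lambda(Z_t)(\hat Y_t-Y_t)$. Every rule satisfies
\[
\calR_n\ge\calL_n+\calE_n/K\qquad\text{and}\qquad|\calL_n|\le(1+K)ED_n .
\]
Every threshold rule also satisfies $\calR_n\le\calL_n+K\calE_n$.
\end{lemma}

\begin{proof}
Given $\calF_{t-1}$ and $Z_t=z$, an alarm is raised when $V_t$ lies in a set $W$ of Lebesgue measure $p=p_t(z)$. The error probability is $\pi(z)+\int_W(1-2\eta(v,z))\,dv$. By monotonicity it is smallest for $W=(0,p)$. In that case it exceeds the error probability of $c^*$ by
\[
\lambda(z)(p-\pi(z))+2\int_{\pi(z)}^p\big(\eta(\pi(z),z)-\eta(v,z)\big)\,dv .
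\]
The second term lies between $K^{-1}(p-\pi(z))^2$ and $K(p-\pi(z))^2$. Now take expectations and sum over $t$. The bound on $\calL_n$ is \eqref{eq:koksma}.
\end{proof}

\subsection{Threshold estimation and the feedback rule}\label{sec:rule}

Let $L=\lceil\log_2n\rceil$. The rule has two tuning parameters, a target imbalance $B$ and a tilt $\theta\in[0,a/2]$. It raises an alarm at time $t$ if
\begin{equation}\label{eq:rule}
U_t>\Psi^{-1}\big(1-p_t(Z_t)\big),\qquad p_t=\hat\pi+\theta g+u_t .
\end{equation}
The functions $\hat\pi$ and $g$ are computed from the learning sample, and $u_t$ is the feedback.

\medskip
\textbf{The estimator $\hat\pi$.} Consider the right-continuous step functions $q$ which jump only at learning contexts, take values in $[a,1-a]$, have $\TV(q)\le K$, and satisfy the multiresolution constraints \citep[cf.][]{Davies2001}
\begin{equation}\label{eq:multi}
\Big|\sum_{i:Z_i'\in A}\big(Y_i'-q(Z_i')\big)\Big|\le2\sqrt{L\,\#\{i:Z_i'\in A\}}\qquad\text{for all intervals }A .
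\end{equation}
Among these, $\hat\pi$ minimizes the maximum over $A$ of the left-hand side. This is a linear program. Ties are broken lexicographically, and $\hat\pi=1/2$ if the program is infeasible.

\medskip
\textbf{The direction $g$.} With the kernel $k(v)=L(1-L|v|)_+$ let
\[
\hat\Lambda(x)=\frac1n\sum_{i\le n}(1-2Y_i')\,k\big(V_i'-\hat\pi(Z_i')\big)\eins_{\{Z_i'\le x\}} .
\]
Let $\hat x$ be the smallest learning context maximizing $|\hat\Lambda|$, and put $g=-\sgn(\hat\Lambda(\hat x))\eins_{(-\infty,\hat x]}$, with $\sgn0=1$. The tilt $\theta g$ spends part of the admissible imbalance on a gain in accuracy.

\medskip
\textbf{The feedback $u_t$.} Put $\kappa=L^2/B^2$ and $\delta=a/4$, and define the integer $J$ by
\[
2^J\le n\kappa/L<2^{J+1}.
\]
Cut the real line at empirical quantiles into $2^J$ intervals, called cells, each containing $n2^{-J}$ learning contexts up to rounding. They are the leaves of a complete binary tree, whose nodes at level $j$ are unions of $2^{J-j}$ consecutive cells. Let $\nu$ be the measure giving mass $2^{-J}$ to each cell.

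For a point $z$ let $I_0\supset I_1\supset\dots\supset I_J$ be the nodes containing it, and define the Haar functions
\[
\phi_0^z=1,\qquad \phi_j^z=2\cdot\eins_{I_j}-\eins_{I_{j-1}},\quad 1\le j\le J .
\]
With $\xi_s=\hat Y_s-Y_s-\theta g(Z_s)$, the state of the rule is the signed measure $Q_t$ on the cells given by $Q_0=0$ and
\begin{equation}\label{eq:state}
Q_t(f)=\sum_{1\le s\le t-d+1}\xi_sf(Z_s)+\sum_{(t-d+1)_+<s\le t}\nu(u_sf),
\end{equation}
for $f$ constant on cells. Thus a decision whose label is pending enters through the feedback applied to it, as in the dead-time compensation of \cite{Smith1957}. Finally,
\begin{equation}\label{eq:feedback}
u_t(z)=-\delta\,\im\prod_{j=0}^J\Big(1+\mathrm i\,\frac{\kappa}{\delta}\,Q_{t-1}(\phi_j^z)\Big),\qquad\text{truncated to }[-2\delta,2\delta].
\end{equation}
Since $Q_{t-1}$ involves only labels up to time $t-d$, and $0\le p_t\le1$, this defines a threshold rule with delay $d$. For $d=1$ one step takes $O(\log n)$ operations.

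\begin{remark}
The first-order part of \eqref{eq:feedback} is the linear feedback $-\kappa\sum_jQ_{t-1}(\phi^z_j)$. Our bounds on the state would keep this sum within $[-2\delta,2\delta]$ only for $B$ of order at least $L^2$. The modulus of the product is governed by the sum of the \emph{squares} of its terms, and this allows $B$ of order $L^{3/2}$.
\end{remark}

\section{Asymptotic theory}\label{sec:theory}

Throughout, $\ell=\log(en/d)$. Note that $d\ell\le n$.

\subsection{Lower bounds}

The lower bounds require only that score and context do not determine the label.

\begin{theorem}\label{thm:lower}
Assume (A1) and $\bar\varsigma>0$. There are constants $c,x_0,n_0>0$, depending only on $\bar\varsigma$, such that every rule with delay $d$ has the following properties.
\begin{itemize}
\item[(i)] If $x_0\le x\le n$ and $\calE_n\le x$, then
\[
ED_n\ge c\sqrt{n/x}\,\log^{3/2}x .
\]
\item[(ii)] If $n\ge n_0$ and $d\ge\log^2n$, then $ED_n\ge c\sqrt{d\ell}$.
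\end{itemize}
\end{theorem}

Part (i) shows that representative probabilities and representative counts are in conflict. A rule with $p_t=\pi$ for all $t$ has expected imbalance of order at least $\sqrt n$, and any smaller order forces $\calE_n\to\infty$.

\subsection{Error bounds for the feedback rule}

Let $\tilde S_t(A)=\sum_{s\le t}\xi_s\eins_{\{Z_s\in A\}}$, and define $\tilde D_n$ from $\tilde S$ as $D_n$ is defined from $S$. Clearly $D_n\le\tilde D_n+n\theta$.

\begin{theorem}\label{thm:upper}
Assume (A1) and (A2). There are constants $C_0,C$, depending only on $a$ and $K$, such that for $n\ge2$, $\theta\in[0,a/2]$ and
\[
\max\big\{C_0L^{3/2},\sqrt{d\ell}\big\}\le B\le\sqrt n
\]
the rule \eqref{eq:rule} satisfies
\[
E\tilde D_n\le CB,\qquad \calE_n\le C\Big(\frac{nL^3}{B^2}+n^{1/3}L^{2/3}+n\theta^2\Big).
\]
\end{theorem}

Taking $\theta=0$ and $d=1$, we see that under (A1) and (A2) Theorem~\ref{thm:lower}(i) is sharp for all $x$ between a constant multiple of $n^{1/3}L^{2/3}$ and $n$. The rule needs to know neither $\pi$ nor $P_Z$.

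\subsection{The exact order}

Combining the two theorems with Lemma~\ref{lem:regret} gives the main result.

\begin{theorem}\label{thm:main}
Assume (A1)--(A4). There are constants $c,C,n_0>0$, depending on the law of $(Y,U,Z)$, such that for all $n\ge n_0$, $0\le r\le n$ and $1\le d\le n$,
\[
c\,\Delta_n(r,d)\le D_n^*(r,d)\le C\,\Delta_n(r,d),
\]
with $\Delta_n$ as in \eqref{eq:rate}. The upper bound is attained by the rule \eqref{eq:rule}, with $B$ and $n\theta$ of order $\Delta_n(r,d)$ and tuning constants depending only on $a$, $K$ and $\lambda_*$.
\end{theorem}

The critical order has a simple explanation. Keeping the imbalance at order $B$ costs about $nL^3/B^2$ misclassifications. Using the same allowance for a tilt towards the Bayes rule saves about $B$ misclassifications. The two effects balance at $B=n^{1/3}L$.

\section{Applications: Probit scores, sliding windows and late labels}\label{sec:appl}

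\begin{example}[Probit scores]
Let $U$ be standard normal with distribution function $\Phi$, and let $P(Y=1\mid U,Z)=\Phi(\alpha U+f(Z))$. Here $\alpha>0$, $Z$ has no atoms, $f$ has bounded variation and $P(f(Z)\ne0)>0$. Then
\[
\pi(z)=\Phi\Big(\frac{f(z)}{\sqrt{1+\alpha^2}}\Big),\qquad
\lambda(z)=1-2\Phi\Big(f(z)\Big(1-\frac{\alpha}{\sqrt{1+\alpha^2}}\Big)\Big).
\]
The function $\eta(\cdot,z)$ is decreasing. On compact subsets of $(0,1)$ its derivative is bounded and bounded away from zero, uniformly in $z$. Hence (A1)--(A4) hold.
\end{example}

\begin{example}[Sliding windows of fixed width]
Suppose that $Z$ has bounded support. Fix $h>0$, and let $D_{n,h}$ be the imbalance over the windows $[z-h,z+h]$, $z\in\mathbb R$, used by \cite{Steland2026}. A half-open interval of length $2h$ contains the same observations as a slightly shifted window, and a bounded number of such intervals tile the part of the support in any half-line. Hence $D_{n,h}\le D_n\le C_hD_{n,h}$, and Theorem~\ref{thm:main} holds for $D_{n,h}$ as well. The logarithmic factors are therefore present already for a single bandwidth.
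\end{example}

\begin{example}[Late labels]
Assume (A1)--(A4). A threshold computed from the learning sample alone is a rule with delay $n$. It has $ED_n\ge c\sqrt n$, whatever estimator and bandwidth are used. By Theorem~\ref{thm:main}, expected imbalance $o(\sqrt n)$ is possible if and only if $d=o(n)$, and then it is possible with $\calR_n\le0$. Under the constraint $\calR_n\le0$, the best order $n^{1/3}\log n$ is attained if and only if $d=O(n^{2/3}\log n)$. The rule attaining it has $\sqrt{\calE_n/n}=O(n^{-1/3}\log^{1/2}n)$ by Theorem~\ref{thm:upper}, so its alarm probabilities are also asymptotically representative in mean square.
\end{example}

\begin{remark}
Theorem~\ref{thm:main} concerns a univariate context and determines orders, not constants. It does not cover the noiseless case $Y=\eins_{\{U>c^*(Z)\}}$, in which $c^*$ has imbalance zero. It also requires that labels are revealed regardless of the decision taken.
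\end{remark}

\section{Proofs}\label{sec:proofs}

By (A1) we may apply the probability integral transform and assume that $P_Z=\mu$ is Lebesgue measure on $[0,1]$. Almost surely this preserves the order of the contexts, and hence both $D_n$ and the rule \eqref{eq:rule}. It does not increase the variation of $\pi$ or $\lambda$.

We use two standard facts about a martingale $(X_t)$ with $X_0=0$, whose differences are bounded by $R$ and have conditional variances summing to at most $\sigma^2$. By the inequality of \cite{Freedman1975},
\begin{equation}\label{eq:freedman}
P\Big(\max_t|X_t|>\sqrt{2\sigma^2y}+Ry\Big)\le2e^{-y},\qquad y>0 .
\end{equation}
Consequently, for $N$ such martingales the maximum of their absolute values has expectation at most
\begin{equation}\label{eq:maximal}
C\big(\sigma\sqrt{\log(2N)}+R\log(2N)\big).
\end{equation}
By Rosenthal's inequality for martingales \citep{Burkholder1973}, $EX_t^4\le C(\sigma^4+R^2\sigma^2)$. We combine this with H\"older's inequality in the form
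\begin{equation}\label{eq:holder}
E|X|\ge(EX^2)^{3/2}(EX^4)^{-1/2}.
\end{equation}

\subsection{Lower bounds}

Let $\omega$ take the values $1,-1,-1,1$ on the four quarters of $[0,1)$ and vanish elsewhere, and put $\Omega(z)=\int_z^\infty\omega$. Then $\Omega$ is supported on $[0,1]$, is $1$-Lipschitz and has integral zero. Under $\mu$, the function $|\Omega|$ is uniformly distributed on $[0,1/4]$. For an interval $I$ let $\omega_I$ and $\Omega_I$ be the compositions of $\omega$ and $\Omega$ with the increasing affine map of $I$ onto $[0,1)$. Let $\mathcal I_k$ be the partition of $[0,1)$ into intervals of length $4^{-k}$.

\begin{lemma}\label{lem:bessel}
For $f\in L_2(\mu)$ and $J\ge0$,
\[
\sum_{k=0}^J\sum_{I\in\mathcal I_k}\Big|\int f\Omega_I\,d\mu\Big|\le\sqrt{2(J+1)}\,\|f\|_2 .
\]
\end{lemma}

\begin{proof}
The left side equals $\int f\sum_kf_k\,d\mu$, where $f_k=\sum_{I\in\mathcal I_k}\pm\Omega_I$ with suitable signs. The function $f_k$ is bounded by $1$, is $4^k$-Lipschitz and has integral zero on each interval of $\mathcal I_k$. Hence $|\int f_kf_l\,d\mu|\le4^{-|k-l|}$ and $\|\sum_kf_k\|_2^2\le2(J+1)$. Apply the Cauchy--Schwarz inequality.
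\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(i)]
Let $m\le n$ be a positive multiple of $4$, to be chosen later. In this proof $J$ is the largest integer with $N:=m4^J\le n$. Put $F(t,z)=S_{\lfloor t\rfloor}([0,z])$ on $[0,N)\times[0,1)$, so that $|F|\le D_n$.

For $0\le j\le k\le J$ let $\calP_{jk}$ be the grid partition of this domain into rectangles $R=T\times I$ with $|T|=m4^j$ and $I\in\mathcal I_k$. With $\omega_R(t,z)=\omega_T(t)\omega_I(z)$ define
\[
\alpha_R=\frac1{|R|}\int F\omega_R=\sum_s(\hat Y_s-Y_s)\,\Omega_T(s)\,\Omega_I(Z_s),
\]
and let $\bar\alpha_{jk}$ be the average of $|\alpha_R|$ over $R\in\calP_{jk}$.

\emph{Step 1: a pathwise inequality.} Let $r_j=\sum_{R\in\calP_{jj}}\sgn(\alpha_R)\omega_R$, which takes the values $\pm1$. For $0<\gamma\le1/2$ consider
\[
\Pi=\prod_{j=0}^J(1+\gamma r_j)=1+\gamma\sum_jr_j+\gamma^2\sum_{j<k}r_jr_k\prod_{j<l<k}(1+\gamma r_l).
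\]
On a rectangle $R=T\times I\in\calP_{jk}$ with $j<k$ we have $r_j=\pm\omega_T$ and $r_k=\pm\omega_I$, while $r_l$ is constant for $j<l<k$. The $(j,k)$ summand is therefore a multiple of $\omega_R$ on $R$, with a coefficient of modulus at most $(3/2)^{k-j}$. In particular, $\Pi$ has average one. Since $\Pi\ge0$, the average of $F(\Pi-1)$ is at most $2D_n$. Thus
\begin{equation}\label{eq:riesz}
2D_n\ge\gamma\sum_j\bar\alpha_{jj}-\gamma^2\sum_{j<k}(3/2)^{k-j}\bar\alpha_{jk}.
\end{equation}

\emph{Step 2: the drift.} Write $\alpha_R=\alpha_R'+\alpha_R''$, where
\[
\alpha_R''=\sum_s\Omega_T(s)\int(p_s-\pi)\Omega_I\,d\mu
\]
and $\alpha_R'$ is a sum of martingale differences. Define $\bar\alpha'_{jk}$ and $\bar\alpha''_{jk}$ accordingly. The partition $\calP_{j,j+l}$ has $N4^l/m$ elements. For fixed $l\ge0$, Lemma~\ref{lem:bessel} and $N>n/4$ give
\begin{equation}\label{eq:drift}
\sum_jE\bar\alpha''_{j,j+l}\le\frac{m4^{-l}}N\sqrt{2(J+1)}\sum_{s\le N}E\|p_s-\pi\|_2\le m4^{-l}\sqrt{8(J+1)x/n}.
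\end{equation}

\emph{Step 3: the noise.} The conditional variances of the differences of $\alpha_R'$ sum to at most $|T||I|$. Hence
\begin{equation}\label{eq:noiseup}
E\bar\alpha'_{jk}\le\sqrt m\,2^{j-k}.
\end{equation}
Now let $R\in\calP_{jj}$, so that $E(\alpha_R')^4\le Cm^2$. Put $\varsigma(z)=E[\Var(Y\mid U,Z)\mid Z=z]\le1/4$ and $\varsigma_I=|I|^{-1}\int\varsigma\Omega_I^2\,d\mu$. The alarm $\hat Y_s$ is determined by $\calF_{s-1}$, $U_s$ and $Z_s$. Therefore
\[
\Var\big((\hat Y_s-Y_s)\Omega_I(Z_s)\mid\calF_{s-1}\big)\ge|I|\varsigma_I .
\]
Since $|T|$ is a multiple of $4$, direct summation gives $\sum_s\Omega_T(s)^2\ge|T|/48$. So $E(\alpha'_R)^2\ge m\varsigma_I/48$, and \eqref{eq:holder} yields $E|\alpha_R'|\ge c\sqrt m\,\varsigma_I^{3/2}$.

The average of $\varsigma_I$ over $\mathcal I_j$ is $\int\varsigma f^2d\mu$ with $f=\sum_{I\in\mathcal I_j}\Omega_I$. The set $\{|f|<\bar\varsigma/2\}$ has measure $2\bar\varsigma$, so it carries at most half of $\int\varsigma\,d\mu=\bar\varsigma$. The average is thus at least $\bar\varsigma^3/8$. By Jensen's inequality,
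\begin{equation}\label{eq:noiselow}
E\bar\alpha'_{jj}\ge c_0\sqrt m,
\end{equation}
where $c_0\in(0,1]$ depends only on $\bar\varsigma$.

\emph{Step 4: choice of the scale.} Insert \eqref{eq:drift}--\eqref{eq:noiselow} into \eqref{eq:riesz} with $\gamma=c_0/6$. As $\sum_{l\ge1}(3/4)^l=3$, we obtain
\[
2ED_n\ge\frac{c_0^2}{12}(J+1)\sqrt m-Cm\sqrt{(J+1)x/n}.
\]
Choose $m=4\lfloor\epsilon nx^{-1}\log x\rfloor$. If $x_0$ is large in terms of $\epsilon$, then $m\ge\max\{4,2\epsilon nx^{-1}\log x\}$ and $n/m\ge\sqrt x$, whence $J+1\ge\frac13\log x$. The ratio of the second term to the first is then at most $Cc_0^{-2}\sqrt\epsilon$. For small $\epsilon$ this is at most $1/2$, and the claim follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(ii)]
Consider $\lfloor n/d\rfloor\ge e^\ell/(2e)$ consecutive time blocks of length $d$. Split each into $k=\lceil\bar\varsigma^2\ell\rceil$ pieces of nearly equal length. For large $n$ their lengths are at least $d/(2k)\ge\log n/(4\bar\varsigma^2)$.

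Condition on $\calF_0$ and on all pairs $(U_t,Z_t)$. The labels remain independent. By Hoeffding's inequality and a union bound, with probability at least $1-1/n$ the label sum of every piece has conditional variance $\sigma^2\ge\bar\varsigma d/(4k)\ge1$. Assume that this event occurs.

The centered label sum $X$ of a piece has $EX^4\le4\sigma^4$. By \eqref{eq:holder}, $EX_+=EX_-\ge\sigma/4$. By the Cauchy--Schwarz inequality, each of the events $X\ge\sigma/8$ and $X\le-\sigma/8$ has probability at least $1/64$. So the label sum of a block deviates from its mean by at least $y=\sqrt{\bar\varsigma dk}/16$, in either prescribed direction, with probability at least $64^{-k}\ge e^{-\ell}/64$. Here we used $\bar\varsigma\le1/4$.

Under our conditioning, the number of alarms in a block is determined by the labels of earlier blocks. Given these labels, it therefore differs from the label sum of the block by at least $y$ with probability at least $e^{-\ell}/64$. This happens in some block with probability at least $1-\exp(-1/(128e))$, and then $D_n\ge y/2\ge c\sqrt{d\ell}$.
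\end{proof}

\subsection{Stability of the feedback}\label{sec:stab}

In this and the next subsection the assumptions of Theorem~\ref{thm:upper} are in force. Put
\[
\varepsilon=\kappa L=L^3/B^2\le C_0^{-2}.
\]
We make $\varepsilon$ as small as needed by increasing $C_0$. In particular $\kappa\le1/9$ and $1\le J\le L-1$. Let $b=\hat\pi-\pi$. The following lemma is proved in the appendix.

\begin{lemma}\label{lem:learn}
There is an event $\calA\in\calF_0$ with $P(\calA)\ge1-n^{-3}$ on which
\begin{itemize}
\item[(i)] $|\int_Ab\,d\mu|\le C\sqrt{L\mu(A)/n}$ for all intervals $A$,
\item[(ii)] $\int b^2d\mu\le C(L/n)^{2/3}$,
\item[(iii)] $|\mu(I)-2^{-J}|\le C\sqrt\kappa\,2^{-J}$ for all cells $I$.
\end{itemize}
Moreover, $E[\eins_{\calA}\sup_A|\int_Ab\,d\mu|]\le Cn^{-1/2}$. The constant $C$ depends only on $K$.
\end{lemma}

For the rest of this subsection we condition on a learning sample in $\calA$. For small $\varepsilon$, each cell then satisfies $\mu(I)\le2\nu(I)$. We have $|\xi_s|\le2$ and $E[\xi_s\mid\calF_{s-1},Z_s]=(b+u_s)(Z_s)$. Define
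\[
m_s(f)=\xi_sf(Z_s)-\mu\big((b+u_s)f\big),\qquad \beta_s(f)=\mu(bf)+(\mu-\nu)(u_sf),
\]
the latter for $f$ constant on cells. For $s<1$ all terms with index $s$ are zero. By \eqref{eq:state},
\begin{equation}\label{eq:incr}
(Q_t-Q_{t-1})(f)=\xi_sf(Z_s)+\nu\big((u_t-u_s)f\big)=\nu(u_tf)+\beta_s(f)+m_s(f),\qquad s=t-d+1 .
\end{equation}
In this subsection $s$ always denotes $t-d+1$. The state is adapted to $\calG_t=\calF_{(t-d+1)_+}$. The terms $\nu(u_tf)$ and $\beta_s(f)$ are $\calG_{t-1}$-measurable, and $m_s(f)$ is a martingale difference. Since $L/n\le\kappa2^{-J}$, Lemma~\ref{lem:learn}(i) and (iii), applied to each cell, give
\begin{equation}\label{eq:bias}
|\beta_s(f)|\le C_1\sqrt\kappa\,\nu(|f|),
\end{equation}
where $C_1$ depends only on $K$.

Fix a cell and drop the superscript from $\phi_j^z$. The functions $\phi_j$ are orthogonal in $L_2(\nu)$, and $w_j=\nu(\phi_j^2)$ equals $1$ for $j=0$ and $2^{1-j}$ for $j\ge1$. For a state $Q$ put
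\[
H_j=Q(\phi_j),\quad 0\le j\le J,\qquad G_j=Q(\phi_j^2)=Q(I_{j-1}),\quad 1\le j\le J .
\]
Since $G_1=H_0$ and $G_{j+1}=(G_j+H_j)/2$, the Euclidean norms satisfy $\|G\|\le2\|H\|$. An additional index $t$ refers to the state $Q_t$. Let
\[
M=\sqrt{C_*L/\kappa},\qquad \tau=\inf\{t:\|H_t\|>M\text{ for some cell}\},
\]
where $C_*\ge\max\{1,9C_1^2\}$ will be fixed in Lemma~\ref{lem:confine} and depends only on $K$. We take $\varepsilon$ so small that $\kappa M=\sqrt{C_*\varepsilon}\le\delta$.

For $t\le\tau$ define
\[
\Gamma_{j,t}=\prod_{l<j}\big(1+\mathrm i\kappa H_{l,t-1}/\delta\big),\qquad\gamma_{j,t}=\re\Gamma_{j,t}.
\]
Then $|\Gamma_{j,t}|\le\exp(\kappa^2M^2/(2\delta^2))<2$, so the truncation in \eqref{eq:feedback} is inactive. Telescoping gives
\[
u_t=-\kappa\sum_{j=0}^J\gamma_{j,t}H_{j,t-1}.
\]
Regard the terms as functions of the cell. For $j\ge1$ the factor $\gamma_{j,t}$ is constant on $I_{j-1}$, and $H_{j,t-1}$ takes opposite values on the two halves of $I_{j-1}$. The last display is therefore the Haar expansion of $u_t$. For $t\le\tau$ it follows that
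\begin{equation}\label{eq:haar}
\nu(u_t\phi_j)=-\rho_j\gamma_{j,t}H_{j,t-1},\quad\text{where }\rho_j=\kappa w_j,\qquad\text{and}\qquad\nu(u_t^2)\le4\kappa^2M^2=4C_*\varepsilon .
\end{equation}
It also follows that $\nu(u_t\phi_l^2)=-\delta w_l\im\Gamma_{l,t}$ for $l\ge1$. Since $\gamma_{0,t}=\gamma_{1,t}=1$ and $\gamma_{l+1,t}=\gamma_{l,t}-(\kappa/\delta)H_{l,t-1}\im\Gamma_{l,t}$, we obtain the identity
\begin{equation}\label{eq:gain}
\gamma_{j,t}-1=\frac\kappa{\delta^2}\sum_{l=1}^{j-1}\frac{H_{l,t-1}}{w_l}\,\nu(u_t\phi_l^2).
\end{equation}

By \eqref{eq:haar}, the feedback pulls $H_j$ towards zero with gain $\gamma_{j,t}$. This gain may be negative. But the right side of \eqref{eq:gain} is, up to small errors, the drift of a bounded quadratic function of the state. This forces the time average of the gain to be close to one.

\begin{lemma}\label{lem:gain}
Let $\varepsilon$ be small enough in terms of $a$, $K$ and $C_*$. With probability at least $1-2n^{-6}$, for all cells, all $j$ and all $0\le t_1<t_2\le\tau\wedge n$,
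\[
\rho_j\sum_{t=t_1+1}^{t_2}\Big(\frac12-\gamma_{j,t}\Big)\le\frac12 .
\]
\end{lemma}

\begin{proof}
The claim is trivial for $j\le1$. For $j\ge2$ put
\[
\Xi_t=\sum_{l=1}^{j-1}2^{l-j}H_{l,t}G_{l,t},\qquad
f_t=\sum_{l=1}^{j-1}2^{l-j}\big(H_{l,t-1}\phi_l^2+G_{l,t-1}\phi_l\big),\qquad
\bar f=\sum_{l=1}^{j-1}2^{l-j}\phi_l^2 .
\]
Note that $2^{l-j}w_l=w_j$. We have $\bar f\le1$ and, by the triangle inequality in $L_2(\nu)$, $\nu(\bar f^2)\le9w_j$. Further,
\begin{equation}\label{eq:Xi}
\Xi_t-\Xi_{t-1}=(Q_t-Q_{t-1})(f_t)+\sum_{l=1}^{j-1}2^{l-j}(H_{l,t}-H_{l,t-1})(G_{l,t}-G_{l,t-1}).
\end{equation}
By \eqref{eq:incr}, the increments of $H_l$ and $G_l$ are bounded in modulus by $2\phi_l^2(Z_s)+w_l$. Let $t\le\tau$. Then $\|H_t\|\le M+3\sqrt L\le2M$, so that $|\Xi_t|\le8M^2$.

We compute the conditional mean of \eqref{eq:Xi}. By \eqref{eq:gain} and \eqref{eq:haar},
\[
\nu(u_tf_t)=\frac{\delta^2w_j}{\kappa}(\gamma_{j,t}-1)-\kappa w_j\sum_{l=1}^{j-1}\gamma_{l,t}G_{l,t-1}H_{l,t-1}.
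\]
The last term is at most $4\kappa w_jM^2=4C_*Lw_j$ in modulus. By \eqref{eq:bias},
\[
|\beta_s(f_t)|\le C_1\sqrt\kappa\,w_j\cdot3\sqrt LM=3C_1\sqrt{C_*}\,Lw_j .
\]
The sum in \eqref{eq:Xi} has conditional absolute mean at most $CLw_j$. Altogether,
\[
\Big|E[\Xi_t-\Xi_{t-1}\mid\calG_{t-1}]-\frac{\delta^2w_j}{\kappa}(\gamma_{j,t}-1)\Big|\le CC_*Lw_j .
\]

Next, $|f_t|\le3M\bar f$. By the first expression in \eqref{eq:incr}, the increment \eqref{eq:Xi} is thus the sum of a $\calG_{t-1}$-measurable term and a term bounded by $CM\bar f(Z_s)$. Its martingale part is bounded by $CM$ and has conditional variance at most $CM^2w_j$. Stop this martingale at $\tau$ and apply \eqref{eq:freedman} with $y=10L$. With probability at least $1-2n^{-6}$, simultaneously for the at most $n^4$ choices of the cell, $j$, $t_1$ and $t_2$, its increment over $(t_1,t_2]$ is at most $CM(\sqrt{w_j(t_2-t_1)L}+L)$ in modulus.

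Sum \eqref{eq:Xi} over $(t_1,t_2]$, multiply by $\kappa^2$ and put $T=\rho_j(t_2-t_1)$. Using $\kappa^2M^2=C_*\varepsilon\le1$, we get
\[
\delta^2\rho_j\Big|\sum_{t=t_1+1}^{t_2}(\gamma_{j,t}-1)\Big|\le CC_*\varepsilon(1+T)+C\sqrt{\varepsilon T}.
\]
For small $\varepsilon$ the right side is at most $\delta^2(1+T)/2$, which implies the claim.
\end{proof}

To control all levels jointly we need an exponential bound. It exploits that a new context is unlikely to share many nodes with the fixed cell.

\begin{lemma}\label{lem:mgf}
Let $0\le y_j\le1/4$, and let $X$ be a random variable with $|X|\le\sum_{j=0}^Jy_j\phi_j^2(Z)$, where $Z\sim\mu$. Then $Ee^{X-EX}\le\exp(C\sum_jw_jy_j^2)$ with an absolute constant $C$.
\end{lemma}

\begin{proof}
The supports of the $\phi_j$ are nested. The largest $j$ with $\phi_j(Z)\ne0$ equals $k$ with probability at most $2w_k$, and on that event
\[
e^{|X|}-1\le\psi_k:=e^{y_0+\dots+y_k}-1\le2\sum_{j\le k}e^{(k-j)/4}y_j .
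\]
Since $w_k\le2^{1+j-k}w_j$ for $j\le k$, we have $\sqrt{w_k}\,\psi_k\le3\sum_{j\le k}(e^{1/4}/\sqrt2)^{k-j}\sqrt{w_j}\,y_j$. As $e^{1/4}<\sqrt2$, Young's convolution inequality gives $E(e^{|X|}-1)^2\le C\sum_jw_jy_j^2$. Now use
\[
e^x\le1+x+\tfrac12x^2e^{|x|}\le1+x+\tfrac12(e^{|x|}-1)^2 .\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:confine}
One can choose $C_*$, depending only on $K$, such that $P(\tau\le n)\le n^{-3}$ whenever $\varepsilon$ is small enough in terms of $a$ and $K$.
\end{lemma}

\begin{proof}
\emph{Step 1: removing the fluctuating gain.} Fix a cell. Let $q_{j,0}=0$ and, for $t\le\tau$,
\[
q_{j,t}=\max\big\{0,\ q_{j,t-1}+\rho_j(\tfrac12-\gamma_{j,t})\big\}.
\]
This process is predictable, and on the event of Lemma~\ref{lem:gain} it stays in $[0,1/2]$. Put $\tilde H_{j,t}=e^{-q_{j,t}}H_{j,t}$. By \eqref{eq:incr} and \eqref{eq:haar},
\[
\tilde H_{j,t}=\alpha_{j,t}\tilde H_{j,t-1}+e^{-q_{j,t}}\big(\beta_s(\phi_j)+m_s(\phi_j)\big),\qquad
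\alpha_{j,t}=e^{q_{j,t-1}-q_{j,t}}(1-\rho_j\gamma_{j,t}).
\]
The definition of $q$ and the inequality $1-x\le e^{-x}$ give $0\le\alpha_{j,t}\le e^{-\rho_j/2}$, whether or not the event of Lemma~\ref{lem:gain} occurs.

Let $N_{j,0}=0$ and $N_{j,t}=\alpha_{j,t}N_{j,t-1}+e^{-q_{j,t}}m_s(\phi_j)$ for $t\le\tau$, and let $N_{j,t}=0$ for $t>\tau$. Since $\sum_{k\ge0}e^{-k\rho_j/2}\le3/\rho_j$, the bound \eqref{eq:bias} implies
\begin{equation}\label{eq:HN}
|\tilde H_{j,t}-N_{j,t}|\le3C_1/\sqrt\kappa,\qquad t\le\tau .
\end{equation}
In particular, $|N_{j,t-1}|\le2M$ for $t\le\tau$.

\emph{Step 2: an exponential moment.} Fix $t^*\le n$. For $t\le t^*$ put
\[
\chi_{j,t}=e^{-\rho_j(t^*-t)/2},\qquad\Theta_t=\sum_j\chi_{j,t}N_{j,t}^2 .
\]
Let $t\le\tau$ and $x_j=\chi_{j,t}\alpha_{j,t}e^{-q_{j,t}}N_{j,t-1}$. We have $\chi_{j,t-1}\ge(1+\rho_j/2)\chi_{j,t}\alpha_{j,t}^2$ and $m_s(\phi_j)^2\le8\phi_j^2(Z_s)+32w_j$. Expanding the squares therefore gives
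\[
\Theta_t-\Theta_{t-1}\le-\frac\kappa2\sum_jw_jx_j^2+X-E[X\mid\calG_{t-1}]+48\sum_j\chi_{j,t}w_j,
\]
where
\[
X=2\xi_s\sum_jx_j\phi_j(Z_s)+8\sum_j\chi_{j,t}\phi_j^2(Z_s).
\]
Let $0<\vartheta\le1/64$. Conditionally on $\calG_{t-1}$, Lemma~\ref{lem:mgf} applies to $\vartheta\kappa X$ with $y_j=\vartheta\kappa(4|x_j|+8\chi_{j,t})$, because $\kappa M\le1$ implies $y_j\le16\vartheta$. Hence
\begin{align*}
\log E\big[e^{\vartheta\kappa(\Theta_t-\Theta_{t-1})}\mid\calG_{t-1}\big]
&\le\Big(C\vartheta^2-\frac\vartheta2\Big)\kappa^2\sum_jw_jx_j^2+(48\vartheta+C\vartheta^2)\sum_j\rho_j\chi_{j,t}\\
&\le\sum_j\rho_j\chi_{j,t},
\end{align*}
if $\vartheta$ is a small absolute constant. For $t>\tau$ the last bound is trivial. Since $\sum_t\rho_j\chi_{j,t}\le3$, we obtain $Ee^{\vartheta\kappa\Theta_{t^*}}\le e^{3L}$, and thus
\[
P\big(\|N_{t^*}\|^2>13L/(\vartheta\kappa)\big)\le e^{-10L}.
\]

\emph{Step 3: conclusion.} Choose $C_*=6(13/\vartheta+9C_1^2)$, noting that $\vartheta$ and $C_1$ do not depend on $C_*$. Take a union bound over the cells and $t^*$, and intersect with the event of Lemma~\ref{lem:gain}. The resulting event has probability at least $1-n^{-3}$. If $\tau\le n$ on this event, then \eqref{eq:HN} gives, for every cell,
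\[
\|H_\tau\|^2\le e\,\|\tilde H_\tau\|^2\le2e\,(13/\vartheta+9C_1^2)\,L/\kappa<M^2 .
\]
This contradicts the definition of $\tau$.
\end{proof}

\subsection{Upper bounds and the exact order}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
We always have $\tilde D_n\le2n$ and $\sum_t\int(p_t-\pi)^2d\mu\le n$. By Lemmas~\ref{lem:learn} and~\ref{lem:confine}, it suffices to bound the expectations on the event $\calA\cap\{\tau>n\}$. On this event, by Lemma~\ref{lem:learn}(ii) and \eqref{eq:haar},
\[
\int(p_t-\pi)^2d\mu\le3\Big(\int b^2d\mu+\theta^2+2\nu(u_t^2)\Big)\le C\big((L/n)^{2/3}+\theta^2+L^3/B^2\big).
\]
This proves the bound on $\calE_n$. For $\tilde D_n$ it suffices to consider the intervals $[0,z]$. Martingale inequalities below are applied conditionally on a learning sample in $\calA$.

\emph{Step 1: the state.} Let $A$ be the union of the cells to the left of a given cell. Then $A$ is a union of some of the sets $I_{j-1}\setminus I_j$ belonging to that cell, and $Q_t(I_{j-1}\setminus I_j)=(G_{j,t}-H_{j,t})/2$. Hence
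\[
|Q_t(A)|\le\tfrac32\sqrt L\,M\le CB .
\]
The same bound holds for $A=[0,1]$. We call all these sets aligned.

\emph{Step 2: pending labels.} For aligned $A$,
\[
\tilde S_t(A)-Q_t(A)=\sum_{t-d+1<s\le t}\big(\beta_s(A)+m_s(A)\big).
\]
By Lemma~\ref{lem:learn}(iii) and \eqref{eq:haar}, $|\beta_s(A)|\le|\int_Ab\,d\mu|+C\kappa\sqrt L$. By the last assertion of Lemma~\ref{lem:learn}, the terms $\beta_s$ contribute to the expected maximum at most
\[
C\big(d/\sqrt n+d\kappa\sqrt L\big)\le C\big(B+L^{5/2}/\ell\big)\le CB .
\]
The last inequality holds because $\ell\ge cL$ if $d\le\sqrt n$, and $B\ge n^{1/4}$ otherwise.

For the terms $m_s$, cut time into $\lceil n/d\rceil$ blocks of length $d$, the last possibly shorter. Each of our sums is a signed sum of at most three partial sums starting at the beginning of a block and ending within it. If $d\le\sqrt n$, apply \eqref{eq:maximal} to the martingales indexed by a block and an aligned set. This gives the bound $C(\sqrt{dL}+L)\le CB$. If $d>\sqrt n$, write $A$ as a disjoint union of at most one node per level and apply \eqref{eq:maximal} at each level. This gives
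\[
C\sum_{j=0}^J\Big(\sqrt{d2^{-j}(j+\ell)}+L\Big)\le C\big(\sqrt{d\ell}+L^2\big)\le CB .
\]
So the maximum of $|\tilde S_t(A)|$ over all $t$ and all aligned $A$ has expectation at most $CB$. Taking differences, the same holds for single cells.

\emph{Step 3: parts of cells.} Let $I$ be a cell, $A=I\cap[0,k/n]$ for an integer $k$, and $p=\mu(A)/\mu(I)$. Since $u_s$ is constant on $I$,
\[
\tilde S_t(A)-p\,\tilde S_t(I)=\sum_{s\le t}m_s(\eins_A-p\eins_I)+t\int b\,(\eins_A-p\eins_I)\,d\mu .
\]
We have $n\mu(I)\le4L/\kappa$, that is, $\sqrt{Ln\mu(I)}\le2B$. By Lemma~\ref{lem:learn}(i), the last term is at most $CB$ in modulus. By \eqref{eq:maximal}, the maximum modulus of the martingale term over $t$, $I$ and $k$ has expectation at most $C(B+L)$. Finally, again by \eqref{eq:maximal}, the largest number of contexts in one of the intervals $[(k-1)/n,k/n]$ has expectation at most $CL$. Together these bounds give $E\tilde D_n\le CB$.
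\end{proof}

The last ingredient, also proved in the appendix, shows that the tilt points in a useful direction.

\begin{lemma}\label{lem:tilt}
Under (A1)--(A3), $E\int\lambda g\,d\mu\to-\lambda_*$ as $n\to\infty$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put $B_0=n^{1/3}L$ and $B_1=\sqrt{nL^3/(r+B_0)}\le B_0$. Then $\Delta_n(r,d)$ has the same order as $\max\{B_1,\sqrt{d\ell}\}$. For large $n$ we have $r+B_0\le2n$, and hence $B_1\ge L^{3/2}/\sqrt2$.

\emph{Lower bound.} Consider a rule with $\calR_n\le r$. We first show that $ED_n\ge cB_1$. This is clear if $ED_n>B_0$. Otherwise Lemma~\ref{lem:regret} gives
\[
\calE_n\le x:=\min\big\{n,\ K(1+K)(r+B_0)\big\}.
\]
Since $x\ge n^{1/3}$, Theorem~\ref{thm:lower}(i) yields $ED_n\ge cB_1$. If $d\ge\log^2n$, then also $ED_n\ge c\sqrt{d\ell}$ by Theorem~\ref{thm:lower}(ii). If $d<\log^2n$, then $\sqrt{d\ell}\le CB_1$, and nothing more is needed.

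\emph{Upper bound.} For the rule \eqref{eq:rule}, inequality \eqref{eq:koksma} and Lemma~\ref{lem:tilt} give, for large $n$,
\[
\calL_n=E\int\lambda\,d\tilde S_n+n\theta\,E\int\lambda g\,d\mu\le(1+K)E\tilde D_n-n\theta\lambda_*/2 .
\]
Note that $n^{1/3}L^{2/3}\le B_0\le B+nL^3/B^2$ for all $B>0$. For $B$ and $\theta$ admissible in Theorem~\ref{thm:upper}, Lemma~\ref{lem:regret} therefore yields
\[
\calR_n\le C_2\big(B+nL^3/B^2+n\theta^2\big)-n\theta\lambda_*/2,
\]
with $C_2\ge1$ depending only on $a$ and $K$. Choose
\[
B=\max\big\{C_3B_1,\sqrt{d\ell}\big\},\qquad C_3^2=2\max\{C_0^2,C_2\},\qquad\theta=\frac{4(C_2+1)B}{n\lambda_*}.
\]
For large $n$, uniformly in $r$ and $d$, these values are admissible and $C_2\theta\le\lambda_*/4$. Moreover,
\[
C_2nL^3/B^2\le(r+B_0)/2\le r+B .
\]
The last inequality is clear if $r\ge B_0$, and otherwise it follows from $B\ge\sqrt2B_1\ge B_0$. Hence
\[
\calR_n\le r+(C_2+1)B-n\theta\lambda_*/4=r,
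\]
and $ED_n\le E\tilde D_n+n\theta\le C\Delta_n(r,d)$.
\end{proof}

\appendix

\section{Additional proofs}

\begin{proof}[Proof of Lemma~\ref{lem:learn}]
Let $\mu_n$ be the empirical measure of the learning contexts. Let $\calA$ be the event that \eqref{eq:multi} holds for $q=\pi$ and that
\begin{equation}\label{eq:emp}
|\mu_n(A)-\mu(A)|\le C\big(\sqrt{L\mu(A)/n}+L/n\big)\qquad\text{for all intervals }A .
\end{equation}
Given the contexts, \eqref{eq:multi} consists of at most $n^2$ constraints, and by Hoeffding's inequality each fails with probability at most $2e^{-8L}$. For \eqref{eq:emp}, apply \eqref{eq:freedman} with $y=10L$ to the intervals with endpoints in $n^{-1}\mathbb Z$, and approximate $A$ from inside and outside. This gives $P(\calA)\ge1-n^{-3}$. On $\calA$, a step function agreeing with $\pi$ at the learning contexts is feasible for the linear program. Also $|b|\le1$ and $\TV(b)\le2K$.

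(i) If $\mu(A)\le L/n$, the claim follows from $|b|\le1$. Otherwise \eqref{eq:emp} gives $\mu_n(A)\le C\mu(A)$. Since $\pi$ and $\hat\pi$ both satisfy \eqref{eq:multi}, we have $|\int_Ab\,d\mu_n|\le4\sqrt{L\mu_n(A)/n}$. By \eqref{eq:koksma} and \eqref{eq:emp}, replacing $\mu_n$ by $\mu$ changes the integral by at most $C\sqrt{L\mu(A)/n}$.

(ii) For a dyadic interval $A$ of length $2^{-j}$, let $b_A$ be the difference of the integrals of $b$ over its two halves. By (i), $|b_A|\le C\sqrt{2^{-j}L/n}$. Moreover, $\sum_A|b_A|\le2^{-j}\TV(b)$. Level $j$ of the Haar expansion thus contributes
\[
\sum_A2^jb_A^2\le C\min\big\{2^jL/n,\ \sqrt{2^{-j}L/n}\big\}
\]
to $\int b^2d\mu$. The sum over $j$ is at most $C(L/n)^{2/3}$, and the constant term contributes at most $CL/n$.

(iii) We have $|\mu_n(I)-2^{-J}|\le1/n$ and $L/n\le\kappa2^{-J}$. Inequality \eqref{eq:emp} first gives $\mu(I)\le C2^{-J}$, and then the claim.

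Finally, on $\calA$ the minimizing property of $\hat\pi$ and \eqref{eq:koksma} imply
\[
\sup_A\Big|\int_Ab\,d\mu\Big|\le\frac2n\sup_A\Big|\sum_{i:Z_i'\in A}\big(Y_i'-\pi(Z_i')\big)\Big|+(1+2K)\sup_A|\mu_n(A)-\mu(A)| .
\]
Both terms have expectation $O(n^{-1/2})$. For the first this is Doob's inequality given the contexts, and for the second it is the Dvoretzky--Kiefer--Wolfowitz inequality.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:tilt}]
Define $\bar\Lambda$ as $\hat\Lambda$, but with $\pi$ in place of $\hat\pi$. The kernel $k$ is $L^2$-Lipschitz. By \eqref{eq:koksma}, \eqref{eq:emp} and Lemma~\ref{lem:learn}(ii), on $\calA$
\[
\sup|\hat\Lambda-\bar\Lambda|\le L^2\int|b|\,d\mu_n\le CL^2(L/n)^{1/3}.
\]
The function $\bar\Lambda$ is an average of i.i.d.\ terms bounded by $L$ and indexed by half-lines. Symmetrization and Doob's inequality give $E\sup|\bar\Lambda-E\bar\Lambda|\le CL/\sqrt n$. For $L\ge1/a$ the function $k(\cdot-\pi(z))$ is a probability density on $(0,1)$. Since
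\[
E\bar\Lambda(x)=\int_0^x\int_0^1\big(1-2\eta(v,z)\big)k(v-\pi(z))\,dv\,dz,
\]
assumption (A3) gives $\sup|E\bar\Lambda-\Lambda|\le2K/L$. Thus $\sup|\hat\Lambda-\Lambda|\to0$ in probability. By the definition of $g$,
\[
\Big|\int\lambda g\,d\mu+\lambda_*\Big|\le2\sup|\hat\Lambda-\Lambda| ,
\]
and the claim follows by bounded convergence.
\end{proof}

\end{document}
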